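# Compact Decision Trees for Closed Loops: A Dichotomy for Exact Verification of Discrete-Action Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network (NN) controller with ReLU activations and an argmax output can be rewritten exactly as a decision tree. Verifying its closed loop over $T$ steps, however, still appears to require a search through exponentially many action sequences. We show that, for a large class of linear plants, very few of these sequences can occur. If every controllable eigenvalue lies inside the unit circle or is a root of unity, then the whole $T$-step closed loop is equivalent to a tree of size $2^{O(\log^3T)}$, and branch pruning finds this tree. Exact verification therefore takes quasi-polynomial time, without any safety margin. For every other linear plant, verifying controllers that use a clock, a set-point, and a small memory is coNP-hard, under nonuniform reductions in the borderline case of undamped oscillations. We also show that the tree size cannot be made polynomial in the controller size and the horizon. Without a horizon, verification is undecidable even for a stable plant and a tree with one split.

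## I. Introduction

Learned controllers often choose among finitely many actions. Such a controller is discontinuous, so a small error in an over-approximated reachable set can introduce an action that the real system never takes. Exact analysis avoids this problem, but it may have to branch at every time step.

Chang, Dahlin, Jain, and Nuzzo [1] proved that a ReLU–argmax controller of fixed depth and input dimension has an equivalent decision tree of size polynomial in its width. Their aim was faster verification, in particular *one-shot* verification, which unrolls the loop for $T$ steps and analyzes it exactly. Their experiments show that the horizon remains the obstacle. For a MountainCar tree with three leaves, the solver needed more than 60000 seconds once $T>64$.

In this paper, we ask when the *closed loop itself* has a compact exact tree. For linear plants, the answer depends on the eigenvalues that the actions can excite. We call a plant *tame* if each of them has modulus less than one or is a root of unity. Stable plants and chains of integrators are tame, as are their cascades, and they remain tame when any linear reference generator is added. We make three contributions.

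- For a tame plant, a controller with $m$ splits and weights of height $H$ unrolls into an equivalent tree of size $H^{O(\log T)}(mT)^{O(\log^2T)}$. The bound holds on the entire state space and for arbitrary real biases. For stable plants and bounded initial sets it improves to $H^{O(1)}(mT)^{O(\log T)}$, and this exponent has the optimal order.
- We prove a dichotomy that covers every linear plant with algebraic entries. Unless NP has circuits of quasi-polynomial size, one-shot verification (Problem 1) takes quasi-polynomial time if and only if the plant is tame.
- We show that the horizon is needed. A single threshold in feedback with a stable linear plant already has an undecidable safety problem.

## II. Related Work

Exact *transformations* of networks into trees appear in [1], [2]. Pruning branches by linear programming is used in [1] and in exact reachability analysis [3]. Our algorithm is this known procedure applied to the unrolled loop, and our contribution is the bound on its output.

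On the side of *verification complexity*, Bournez, Cohen, and Wurm [4] prove that reachability with a unary horizon is NP-complete for iterated ReLU networks of width four. Thus, with continuous outputs, hardness already occurs for the stable plant $x_{t+1}=u_t$. Unbounded reachability is undecidable for piecewise affine maps [5], NN controllers [6], and tree controllers [7], and so is termination of integer loops with two linear pieces [8]. Positive results such as [9] assume robustness to noise.

Counting action sequences is a problem in *symbolic dynamics*. Buzzi [10] and Kruglikov and Rypdal [11] bound its exponential growth rate by counting the pieces that meet near a point, and our Lemma 3 is a quantitative form of that idea. Contraction alone does not suffice, since contracting maps whose linear part varies between pieces can have exponential growth [12]. Polynomial bounds are known for strong scalar contractions with coordinate thresholds [13]. We know of no earlier quasi-polynomial bound for general stable plants with oblique splits. The main new step, Lemma 4, also handles initial conditions whose influence never decays.

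## III. Preliminaries

### A. Plants

A plant has the form
$$x_{t+1}=Ax_t+b_{u_t},\qquad x_t\in\mathbb R^d,\quad u_t\in\mathcal U,\tag{1}$$
where $\mathcal U$ is finite and contains an action $0$ with $b_0=0$. A drift can be represented by a constant state coordinate.

All entries are real algebraic numbers. We fix a real number field $\mathbb K$ of degree $D$ that contains them and the real and imaginary parts of the eigenvalues of $A$. We also fix a basis of $\mathbb K$ over $\mathbb Q$ that contains $1$. Constants in $O(\cdot)$ depend only on these data. We use a Euclidean norm in which $A$ contracts its stable subspace by a factor $\theta\in(0,1)$. The plant is *stable* if this subspace is $\mathbb R^d$.

**Definition 1** *(Tame Plant).* Let $\mathcal R$ be the smallest $A$-invariant subspace containing every $b_u$. The eigenvalues of $A$ on $\mathcal R$ are the *controllable eigenvalues*. The plant is *tame* if each of them has modulus less than one or is a root of unity.

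The *forced response* to an action word $v=v_0\cdots v_{j-1}$ is
$$\beta(v)=\sum_{s<j}A^{j-1-s}b_{v_s}\in\mathcal R.$$
Playing $v$ from a state $x$ leads to $A^jx+\beta(v)$.

### B. Controllers

**Definition 2** *(Tree Controller).* A tree controller is a binary tree with actions at its leaves. Its $m\ge1$ inner nodes, or *splits*, test whether $\ell_i(x)=w_i^\top x+c_i>0$, where $w_i\neq0$. It has *height* $H\ge2$ if every entry of every $w_i$ is an integer combination of the basis of $\mathbb K$ with coefficients of modulus at most $H$. The biases $c_i$ are arbitrary real numbers.

By [1], a ReLU–argmax network with $L$ layers and width $\bar N$ is equivalent to a tree with $m=\bar N^{O(L)}$ splits, for fixed $d$ and $\mathcal U$. Each split is a pre-activation, or a difference of two outputs, under a fixed activation pattern. If the weights are integers of modulus at most $B$, as they are for a rescaled fixed-point network, the tree therefore has height $2(\bar NB)^L$.

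Fix a horizon $T\ge2$. For an initial state $x$, let $z_t(x)$ be the forced response to its first $t$ closed-loop actions, so that
$$x_t=A^tx+z_t(x).$$
Let $N_t(X)$ be the number of words of length $t$ generated from initial states in $X$.

We use the standard bound on regions of a hyperplane arrangement in the following form: $k$ affine inequalities $f>0$ on $\mathbb R^d$ have at most $(k+1)^d$ truth patterns. Indeed, after a small positive constant is subtracted from each $f$, every original pattern occurs on an open region. We write
$$M=(mT+1)^d.$$

The next lemma is Liouville's inequality, used as in Garsia's separation lemma [14].

**Lemma 1.** There is a constant $\Gamma\ge2$ such that, for any words $v,v'$ of the same length $j$, the number $w_i^\top(\beta(v)-\beta(v'))/\|w_i\|$ is either zero or has modulus at least
$$g(j):=H^{-D}\Gamma^{-j}.$$

*Proof.* We may assume $j\ge1$. Choose a positive integer $a$ whose products with the basis elements and the plant entries are algebraic integers. Then $a^{j+1}w_i^\top(\beta(v)-\beta(v'))$ is an algebraic integer. Its images under the $D$ embeddings of $\mathbb K$ have modulus at most $HC^j$, for a constant $C$. If it is nonzero, their product has modulus at least one, so its own modulus is at least $(HC^j)^{1-D}$. Finally, $\|w_i\|=O(H)$. ∎

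In the counting arguments, we rescale each $\ell_i$ so that $\|w_i\|=1$.

## IV. Transformation from Closed Loop to Decision Tree

We seek a tree that maps each initial state to the word of length $T$ that it generates. The argument of [1] counts regions of hyperplane arrangements. Applied directly to the closed loop, it gives an exponential bound.

**Example 1.** Let $x_{t+1}=\frac23(x_t+u_t)$ with $u_t\in\{0,1\}$. No nonzero polynomial with coefficients in $\{-1,0,1\}$ vanishes at $2/3$, so the $2^t$ words of length $t$ have distinct forced responses. One split at time $t$ thus gives $2^t$ candidate thresholds on $x_0$.

### A. Transformation Procedure

Algorithm 1 carries a time $t$, a controller node $\nu$, a forced response $z$, and a set $\mathcal D$ of initial states. It starts from $(0,\text{root},0,X)$. We denote its output by $\mathcal S_T(X)$.

> **Algorithm 1.** Unroll$(t,\nu,z,\mathcal D)$
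>
> 1. If $t=T$, create a leaf that stores the actions played and the map $x\mapsto A^Tx+z$.
> 2. Otherwise, if $\nu$ is a leaf with action $u$, call Unroll$(t+1,\text{root},Az+b_u,\mathcal D)$.
> 3. Otherwise, divide $\mathcal D$ by the test $\ell_\nu(A^tx+z)>0$. Create a split only if both parts are nonempty. Call Unroll on each nonempty part, with the corresponding child of $\nu$.

**Lemma 2.** For every $x\in X$, the tree $\mathcal S_T(X)$ returns the word generated by $x$ and the state $x_T$. It has at most $M\,N_T(X)$ leaves.

*Proof.* By induction, in each call every $x\in\mathcal D$ has $z_t(x)=z$ and reaches node $\nu$ at time $t$. This proves the first claim. Once the action word is fixed, the $mT$ tests are fixed affine inequalities in $x$. Distinct leaves with that word have distinct truth patterns. ∎

### B. Counting Action Words

Let $\Xi$ be a set of states and let $1\le\tau\le T$. A *branching* of $\Xi$ is a pair $(i,v)$, with $|v|<\tau$, such that two states of $\Xi$ both generate $v$ and then lie on different sides of split $i$.

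**Lemma 3.** Suppose that there is a point $\xi^\circ\in\mathbb R^d$ such that every branching $(i,v)$ of $\Xi$ satisfies
$$\big|\ell_i\big(A^{|v|}\xi^\circ+\beta(v)\big)\big|<g(\tau)/2.\tag{2}$$
Then $N_\tau(\Xi)\le M$.

*Proof.* Let $(i,v)$ and $(i,v')$ be branchings with $|v|=|v'|=j$. By (2),
$$|w_i^\top(\beta(v)-\beta(v'))|<g(\tau)\le g(j),$$
so this number is zero by Lemma 1. Among branchings, the affine function $f_{i,j}(\xi)=\ell_i(A^j\xi+\beta(v))$ therefore depends only on $i$ and $j$. There are at most $m\tau$ such functions.

Now take two states of $\Xi$ with different words, and let $v$ be the longest common prefix. After $v$ the states reach different leaves, so some $(i,v)$ is a branching and $f_{i,|v|}$ separates them. Hence the truth pattern of the inequalities $f_{i,j}>0$ determines the word. ∎

Lemma 3 applies when $\Xi$ is very small. However, uncertainty in a set-point or an integrator does not shrink, and a grid fine enough to remove it has exponentially many cells. We will instead approximate the *forced responses*, and divide the initial states only where those approximations require it.

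Write $z\approx_\epsilon p$ if $z-p$ lies in the stable subspace and has norm at most $\epsilon$. This implies $A^jz\approx_{\theta^j\epsilon}A^jp$.

**Definition 3** *(Enclosure).* A set $X$ of initial states is *$(\epsilon,W)$-enclosed* if there are lists $L_0=\{0\},L_1,\dots,L_T$, each with at most $W$ points, such that for every $x\in X$ and $t\le T$ we have $z_t(x)\approx_\epsilon p$ for some $p\in L_t$.

**Lemma 4.** Let $X$ be $(\epsilon,W)$-enclosed, and let $1\le\tau\le T$ satisfy $10\epsilon<g(\tau)$. Then $X$ can be partitioned into at most $(2mTW+1)^d$ classes $X'$ such that $N_\tau(X')\le M$ and $X'$ is $(\theta^\tau\epsilon,MW)$-enclosed.

*Proof.* For every split $i$, time $s<T$, and point $p'\in L_s$, record whether
$$\ell_i(A^sx+p')\tag{3}$$
is above $3\epsilon$, below $-3\epsilon$, or in $[-3\epsilon,3\epsilon]$. Put states with the same record in one class. The record is a truth pattern of at most $2mTW$ inequalities, which bounds the number of classes.

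Fix a class $X'$, a state $x^\circ\in X'$, a time $t\le T-\tau$, and a point $p\in L_t$. Set
$$\Xi=\{x_t: x\in X',\ z_t(x)\approx_\epsilon p\},\qquad \xi^\circ=A^tx^\circ+p.$$
We verify (2). Let $(i,v)$ be a branching of $\Xi$, witnessed by the initial states $x$ and $x'$. Put $s=t+|v|$ and $\hat p=A^{|v|}p+\beta(v)$. Both trajectories play $v$ from time $t$, so $z_s(x)$ and $z_s(x')$ are within $\epsilon$ of $\hat p$.

By the enclosure, some $p'\in L_s$ is within $\epsilon$ of $z_s(x)$. It is then within $2\epsilon$ of $\hat p$ and within $3\epsilon$ of $z_s(x')$. If (3) were above $3\epsilon$ on $X'$, both $\ell_i(x_s)$ and $\ell_i(x'_s)$ would be positive. If it were below $-3\epsilon$, both would be negative. Either case contradicts the choice of $x$ and $x'$.

Thus (3) lies in $[-3\epsilon,3\epsilon]$ on the *whole class*, and in particular at $x^\circ$. It follows that
$$\big|\ell_i\big(A^{|v|}\xi^\circ+\beta(v)\big)\big|=|\ell_i(A^sx^\circ+\hat p)|\le5\epsilon<g(\tau)/2.$$
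By Lemma 3, the set $V(t,p)$ of words of length $\tau$ generated from $\Xi$ has at most $M$ elements. Taking $t=0$ gives $N_\tau(X')\le M$.

It remains to give new lists for $X'$. For $s\ge\tau$, take
$$L'_s=\{A^\tau p+\beta(v): p\in L_{s-\tau},\ v\in V(s-\tau,p)\}.$$
This list has at most $MW$ points. The old error is multiplied by $A^\tau$, so the new error is stable and has norm at most $\theta^\tau\epsilon$. For $s<\tau$, list the exact forced responses to the length-$s$ prefixes of the words in $V(0,0)$. ∎

### C. Transformation Complexity

Lemma 4 allows $\tau$ to be proportional to $\log(1/\epsilon)$. Each application therefore multiplies the number of correct digits by a constant greater than one.

**Theorem IV.1.** Consider a tree controller with $m$ splits and height $H$.

1. If the plant is tame, then
$$|\mathcal S_T(\mathbb R^d)|\le H^{O(\log T)}(mT)^{O(\log^2T)}.$$
2. If the plant is stable and $X$ has diameter at most $R\ge1$, then
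$$|\mathcal S_T(X)|\le (HR)^{O(1)}(mT)^{O(\log T)}.$$

*Proof.* By Lemma 2, it suffices to bound $N_T$.

*Part 1.* Write $\mathcal R=\mathcal R^s\oplus\mathcal R^c$, where $\mathcal R^s$ is stable and the eigenvalues on $\mathcal R^c$ are roots of unity. The $\mathcal R^s$-components of all forced responses lie in a fixed ball.

On $\mathcal R^c$, some power $A^h$ equals $I+Q$ with $Q^d=0$, so
$$A^{ah+r}=\sum_{k<d}\binom ak Q^kA^r.$$
For a word of length at most $T$, the $\mathcal R^c$-component of the forced response is therefore an integer combination of a fixed finite set of vectors, with coefficients of modulus at most $T^d$. It takes $T^{O(1)}$ values.

Combine these values with an $\epsilon_0$-net of the ball in $\mathcal R^s$. This shows that $\mathbb R^d$ is $(\epsilon_0,W_0)$-enclosed, with
$$\epsilon_0=(20H^D\Gamma)^{-2},\qquad W_0=(HT)^{O(1)}.$$
Define
$$\tau_k=\min\Big\{T,\Big\lfloor\frac{\log(1/\epsilon_k)}{2\log\Gamma}\Big\rfloor\Big\},\qquad \epsilon_{k+1}=\theta^{\tau_k}\epsilon_k.$$
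Then $\tau_k\ge1$ and $10\epsilon_k/g(\tau_k)\le10H^D\epsilon_k^{1/2}<1$. We may thus apply Lemma 4 to every class in rounds $k=0,1,\dots$. At the start of round $k$, each class is $(\epsilon_k,M^kW_0)$-enclosed.

While $\tau_k<T$, we have
$$\log\frac1{\epsilon_{k+1}}\ge\Big(1+\frac{\log(1/\theta)}{4\log\Gamma}\Big)\log\frac1{\epsilon_k}.$$
Hence $\tau_K=T$ for some $K=O(\log T)$. Each class produced in round $K$ generates at most $M$ words of length $T$. Therefore
$$N_T(\mathbb R^d)\le M\prod_{k=0}^{K}\big(2mTM^kW_0+1\big)^d\le H^{O(\log T)}(mT)^{O(\log^2T)}.$$

*Part 2.* Fix a word of length $t<T$ generated from $X$. Let $\Xi$ be the set of states reached with this word, and let $\xi^\circ\in\Xi$. The diameter of $\Xi$ is at most $R\theta^t$. For a branching $(i,v)$, the function $\xi\mapsto\ell_i(A^{|v|}\xi+\beta(v))$ is 1-Lipschitz and takes both positive and nonpositive values on $\Xi$. Its modulus at $\xi^\circ$ is thus at most $R\theta^t$.

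Consequently, there are a constant $c>0$ and a time $t_0=O(\log(HR))$ such that (2) holds with $\tau=\min\{\lceil ct\rceil,T-t\}$ whenever $t\ge t_0$. Lemma 3 gives $N_{t+\tau}(X)\le M\,N_t(X)$. There are at most $|\mathcal U|^{t_0}$ words of length $t_0$, and $O(\log T)$ such steps reach the horizon. ∎

For the fixed-depth networks of Section III-B, Part 1 gives a closed-loop tree of size $2^{O(\log^2T\,\log(\bar NBT))}$. For a fixed controller, the size is $2^{O(\log^3T)}$.

## V. Complexity of One-Shot Verification

A finite-horizon policy may depend on the time, on a commanded set-point, and on its own mode. We therefore extend the state of (1) by a clock, a constant set-point $q\in\mathbb R^2$, and a memory cell in which the controller writes $0$, $1$, or $2$ at each step.

The *extended plant* is again of the form (1). The clock and the set-point are uncontrollable, and the memory adds the eigenvalue zero. Hence it is tame exactly when the original plant is. The upper bound below also covers controllers that ignore these extensions.

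**Problem 1** *(One-Shot Verification, after [1]).* The plant is fixed. The input is a tree controller for the extended plant, a horizon $T$, and sets $\mathcal X_i,\mathcal X_g$ given as Boolean combinations of linear inequalities. The horizon and the height $H$ are written in unary. The biases and the coefficients of the two sets belong to $\mathbb K$ and are written in binary. Decide whether every trajectory starting in $\mathcal X_i$ lies in $\mathcal X_g$ at time $T$.

We need one more lemma, which is proved in the Appendix.

**Lemma 5.** Let $\mu$ be an algebraic number of modulus one that is not a root of unity. There is an integer $C$ such that, for all large $n$ and all complex $c$ with $|c|\le1$, some binary word $v$ of length $Cn^2$ satisfies $|\sum_sv_s\mu^{-s}-c|\le2^{-n}$.

**Theorem V.1.** Let $S$ be the length of the input to Problem 1.

1. If the plant is tame, the problem can be solved in time $2^{O(\log^3S)}$.
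2. If a controllable eigenvalue has modulus greater than one, the problem is coNP-complete.
3. In all remaining cases, it is coNP-complete under reductions computed by polynomial-size circuits.

*Proof.* In fixed dimension over a fixed real number field, satisfiability of a Boolean combination of linear inequalities can be decided in polynomial time. The inequalities obtained by unrolling have polynomial bit length. A sequence of $T$ controller leaves therefore certifies a violation, so the problem is in coNP.

*Part 1.* Run Algorithm 1. At each leaf, check whether some $x\in\mathcal D\cap\mathcal X_i$ has $A^Tx+z\notin\mathcal X_g$. This takes $O(mT)$ satisfiability checks per leaf in total, and Theorem IV.1 bounds the number of leaves.

*Reduction to one mode.* For the other parts, let $\mu$ be a controllable eigenvalue that violates tameness, with $|\mu|>1$ in Part 2. Choose a nonzero real-linear map $\phi:\mathcal R\to\mathbb C$, defined over $\mathbb K$, with $\phi(Ax)=\mu\phi(x)$. It cannot vanish on every $b_u$. After naming a suitable action $1$ and rescaling, we have $\phi(b_1)=-\mu$.

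We use only the actions $0$ and $1$, and only initial states in $\mathcal R$. Then $y=\phi(x)$ obeys
$$y_{t+1}=\mu(y_t-u_t).\tag{4}$$
The image of $\phi$ contains all real combinations of integer powers of $\mu$. Write $|y|_\infty=\max\{|\mathrm{Re}\,y|,|\mathrm{Im}\,y|\}$, and regard $q$ as a complex number. Our trees first read the clock and the memory, which both start at zero. Their splits use a fixed finite set of weight vectors, so $H=O(1)$.

*Part 2.* Take a CNF formula with $n$ variables and $k$ clauses. Fix $G$ such that $\lambda=\mu^{-G}$ has modulus at most $1/10$. Let $N=k(n+1)$ and $T=NG$. At time $jG$ the controller plays the bit $a_j=1$ if $\mathrm{Re}\,y>1/2$, and $a_j=0$ otherwise. At all other times it plays $0$. By (4),
$$y_{jG}=\sum_{l=j}^{N-1}a_l\lambda^{l-j}+y_T\lambda^{N-j}.\tag{5}$$
Every bit sequence is played from $y_0=\sum_l a_l\lambda^l$, because then $|y_{jG}-a_j|\le1/9$ for each $j$. This trajectory ends at $y_T=0$.

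Divide the bits into $k$ passes of length $n+1$. Choose a rational $\delta$ between $2|\lambda|^{n+1}$ and $4|\lambda|^{n+1}$. In pass $r$, the controller makes two checks:

- at the start of the pass, $|y-q|_\infty\le\delta$;
- the first $n$ bits of the pass, read as an assignment, satisfy clause $r$.

Three memory values suffice: clause pending, clause satisfied, and an absorbing failure value. The set $\mathcal X_i$ allows every $x\in\mathcal R$ and every $q$. A final state is outside $\mathcal X_g$ exactly when no check has failed and $|y_T|_\infty\le1/2$.

Suppose the formula is satisfiable. Repeat a satisfying assignment, followed by $0$, in every pass, and set $q=y_0$. By (5), the value of $y$ at the start of any pass is within $\frac{10}9|\lambda|^{n+1}\le\delta$ of $q$. This trajectory ends outside $\mathcal X_g$.

Conversely, suppose a trajectory ends outside $\mathcal X_g$. The values at the starts of any two passes then differ by at most $3\delta\le0.12|\lambda|^{n-1}$. If the two assignments first differed at position $l\le n-1$, then (5) and $|y_T|\le1$ would give a difference of at least $\frac79|\lambda|^l$. Hence all passes carry the same assignment, and it satisfies every clause.

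*Part 3.* Now $|\mu|=1$. We reduce from Subset Sum, with items $a_1,\dots,a_n$ and target $a_0$. By padding, we may assume that $n$ is large and that all these numbers lie in $[0,2^n)$. Put $\eta=32^{-n}$ and
$$\tilde y_t=\mu^{-t}y_t=y_0-\sum_{s<t}u_s\mu^{-s}.$$
By Lemma 5, a block of $O(n^2)$ actions can subtract any given number of modulus at most one from $\tilde y$, with error at most $64^{-n}$. This holds for every starting time, because the unit disc is invariant under rotation.

The controller has $n$ stages of $n+1$ blocks each. At the start of stage $k$ it stores $e_k=1$ if $|y|_\infty>4^{-k}/2$, and $e_k=0$ otherwise. If $e_k=0$, it plays $0$ throughout the stage. If $e_k=1$, the first block subtracts $4^{-k}$. Each remaining block $l\in\{0,\dots,n-1\}$ then subtracts $\mathrm i\eta2^l$ if bit $l$ of $a_k$ is one, and plays $0$ otherwise. The $n(n+1)$ words needed here depend only on $n$, so they can be wired into the reduction.

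The set $\mathcal X_i$ requires $\mathrm{Im}\,y_0=0$. The block errors total less than $\eta/4$, so every trajectory satisfies
$$\Big|\mathrm{Im}\,\tilde y_T+\eta\sum_ke_ka_k\Big|<\eta/4.$$
Let the complement of $\mathcal X_g$ be given by $|\mathrm{Im}(\mu^{-T}y)+\eta a_0|<\eta/2$. A trajectory ends there exactly when $\sum_ke_ka_k=a_0$.

It remains to show that every choice of bits occurs. Start from $y_0=\sum_ke_k4^{-k}$. By induction, at the start of stage $k$ the value $\tilde y$ is within $n2^n\eta+\eta/4\le4^{-n}/10$ of $\sum_{j\ge k}e_j4^{-j}$. If $e_k=0$, then $|y|<0.44\cdot4^{-k}$. If $e_k=1$, then $|y|_\infty\ge0.9\cdot4^{-k}/\sqrt2$. In both cases the controller stores the intended bit. ∎

Both reductions generate at least $2^n$ action words, with $m$, $H$, and $T$ polynomial in $n$. Thus the bound of Theorem IV.1 fails for the extension of every plant that is not tame, without any complexity assumption.

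## VI. Case Studies

Two stable plants show the limits of the positive results.

### A. A Leaky Integrator

Consider
$$x_{t+1}=\tfrac23(x_t+u_t),\qquad c_{t+1}=\tfrac12c_t,\qquad u_t\in\{-1,0,1\}.\tag{6}$$

**Theorem VI.1.** For every $K\ge1$, there are a horizon $T$ and an axis-parallel tree controller for (6), with $m,T\le2^{O(K)}$, such that $N_T([0,1]\times\{1\})\ge2^{K^2}$. Hence the exponent in Part 2 of Theorem IV.1 has the optimal order, for any method of building the tree.

*Proof.* Let $a\in2^{-n}\mathbb Z\cap(-2,2)$ with $n\ge0$. Exactly one action $u(a)$ makes the numerator of $a+u(a)$ divisible by three. It sends $a$ into $2^{-n+1}\mathbb Z\cap(-2,2)$. After $n+1$ such steps, the point is exactly zero.

The controller reads the time from $c_t$ and works in $K$ stages. Stage $k$ starts with the interval $(0,2^{-n_k}]$, where $n_0=0$. Put $n=n_k+K$ and cut this interval into $2^K$ pieces $(a,a+2^{-n}]$. For $n+1$ steps, apply to each piece the action $u(\cdot)$ of its current left endpoint.

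Throughout the stage, the left endpoints lie in $2^{-n}\mathbb Z$ and the pieces have a common length of at most $2^{-n}$. Any two pieces are therefore equal or disjoint, and $2^K-1$ thresholds per step implement the rule.

Every piece ends as $(0,(2/3)^{n+1}2^{-n}]$. This contains the next starting interval if we set $n_{k+1}=2n+1$, so every sequence of $K$ pieces is realized. Different pieces use different words, since a given word sends only one point to zero. We obtain $2^{K^2}$ words, with $T=O(K2^K)$ and $m\le2^KT$. ∎

### B. A Single Relay

The next construction encodes an integer by clocks of different rates, as in undecidability proofs for hybrid automata [15]. It then runs a network of threshold units through one unit with memory, a model studied for finite memory in [16].

We use Conway's theorem [17] in the following form. There are a modulus $p$, a set of *halting* residues, and positive rationals $r_k$ for the other residues $k$, with two properties. First, $f(n)=r_{n\bmod p}\,n$ is an integer whenever it is defined. Second, it is undecidable whether the iterates of a given positive integer reach a halting residue.

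**Theorem VI.2.** There are a stable rational plant with two actions, a rational tree with one split, and a half-space, such that it is undecidable whether the trajectory from a given rational state enters the half-space.

*Proof. Step 1: a threshold network.* Units $1,\dots,J$ are updated in this order in each round $k$. Unit $i$ outputs $o_i(k)=1$ if
$$I_i(k)=\sum_{j\ne i}\sum_{a\ge0}h_{ij}(a)\,o_j(k-a)>0,$$
and outputs $0$ otherwise. Here $h_{ij}(0)=0$ for $j>i$. Units $1,\dots,4$ are *pacemakers*. Each copies the previous output of another pacemaker, so all four stay on. They supply constants, so finitely supported kernels implement Boolean gates and delays, and hence any finite automaton.

Three *event* units fire in cyclic order. Suppose that event units $e$ and $e'$ last fired $a_e$ and $a_{e'}$ rounds ago. For positive integers $\alpha,\alpha'$, a *comparator* unit has input
$$2\sum_{a\ge1}4^{-\alpha a}o_e(k-a)-\sum_{a\ge1}4^{-\alpha'a}o_{e'}(k-a).$$
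Each sum lies between $1$ and $4/3$ times its first nonzero term. The comparator is therefore on exactly when $\alpha a_e\le\alpha'a_{e'}$.

Let $e$ and then $e'$ be the last two events, $n$ rounds apart, and write $r_{n\bmod p}=\alpha/(\alpha'-\alpha)$. Since $a_e=a_{e'}+n$, the comparator is on exactly when $a_{e'}\ge f(n)$. Only finitely many comparators are needed, and we update them before the automaton.

The automaton remembers the last event, the last gap modulo $p$, and the time since the last event modulo $p$. It fires the next event in the first round in which the relevant comparator is on. The successive gaps are then $n,f(n),f(f(n)),\dots$. On a halting residue, it turns on a unit called *halt*.

*Step 2: one relay.* Let $P=10^{J+1}$, and give unit $i$ the slot $s_i=10^i$. The differences $s_i-s_j$ with $i\ne j$ are nonzero and distinct modulo $P$. Choose an integer $B\ge2\max_{i,j}\sum_a|h_{ij}(a)|$, and assign to each unit three pacemakers other than itself.

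Define a kernel on positive lags by $\kappa(aP+s_i-s_j)=h_{ij}(a)$, adding $B$ when $a=1$ and $j$ is assigned to $i$. Set $\kappa=0$ at all other lags. The relay plays
$$u_t=1\quad\text{if and only if}\quad\sum_{s\ge1}\kappa(s)u_{t-s}>3B.\tag{7}$$
We claim by induction that $u_{kP+s_i}=o_i(k)$, and that $u_t=0$ at all other times.

At time $kP+s_i$, the sum in (7) equals $3B+I_i(k)$, as required. At any other time $t$, unit $l$ can contribute only if $t\equiv s_l+s_i-s_j\pmod P$ for some $i$ and some $j\notin\{i,l\}$. Two such representations give an equality between two sums of three slots. Comparing decimal digits shows that $t$ determines $j$ and the multiset $\{i,l\}$. Thus at most two units contribute, each at most $3B/2$, and the relay stays off.

The generating function of $\kappa$ is rational over $\mathbb Q$, with all poles outside the closed unit disc. Hence $\kappa(s)=w^\top A^{s-1}b$ for rational $w,b$ and a stable rational $A$. Rule (7) is then a single split for the plant $x_{t+1}=Ax_t+bu_t$.

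Append a shift register that holds the last $P$ actions, which adds only zero eigenvalues. Take the half-space
$$u_{t-P+s_1}+u_{t-P+s_2}+u_{t-P+s_{\rm halt}}>5/2.$$
Since slot differences are distinct, this can hold only when $P$ divides $t$. It then holds exactly when *halt* was on in the last round.

Finally, given $n$, take a finite history with events in rounds $-1-n$ and $-1$, and with the pacemakers and the automaton state set in round $-1$. Its forced response is a rational initial state. The trajectory from this state enters the half-space exactly when the iterates of $n$ reach a halting residue. ∎

## VII. Conclusion

We showed that exact transformation into a compact tree extends from a discrete-action controller to its whole closed loop when the plant is tame. Under a standard complexity assumption, these are exactly the linear plants for which Problem 1 can be solved in quasi-polynomial time.

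The results are asymptotic, and the exponents grow with the dimension and the slowness of the plant. They do not cover nonlinear dynamics such as the MountainCar and CartPole models of [1], whose linearizations at the hilltop and the upright position are unstable. We also leave two questions open: whether the sharper bound for stable plants holds for all tame plants, and whether the dependence on the height $H$ can be removed.

## Appendix: Proof of Lemma 5

We combine Fourier inversion with the nearest-integer argument of Pisot and Erdős. Identify $\mathbb C$ with $\mathbb R^2$, and fix $c_0\le1/4$ such that $0<2\pi c_0(1+1/|1-\mu|)\le1$.

*Step 1: distance from the integers.* We claim that there are constants $c_1>0$ and $C_1\in\mathbb N$ with the following property. If $c_0\le|\xi|\le16^n$, then among any $C_1n$ consecutive numbers $\mathrm{Re}(\xi\mu^s)$, one is at distance at least $c_1$ from $\mathbb Z$.

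Suppose not. After rotating $\xi$, we may assume that the window starts at $s=0$. Let $k_s$ be the nearest integers. The real sequence satisfies the integer recurrence given by the minimal polynomial of $\mu$, of degree $r$. For small $c_1$, the integers $k_s$ satisfy it too. Since the trace form is nondegenerate, there is $\alpha\in\mathbb Q(\mu)$ with $k_s=\mathrm{Tr}(\alpha\mu^s)$ throughout the window. Moreover, $\alpha\ne0$: as $\mu$ is not real, $k_0=k_1=0$ would imply $|\xi|=O(c_1)<c_0$.

In the trace-dual basis of $1,\mu,\dots,\mu^{r-1}$, the coordinates of $\alpha\mu^s$ are $k_s,\dots,k_{s+r-1}$. These are integers of modulus at most $16^n+1$. The logarithmic Weil height therefore satisfies $\mathrm h(\alpha\mu^s)=O(n)$ for $0\le s\le C_1n-r$, with a constant independent of $C_1$. Hence
$$s\,\mathrm h(\mu)\le \mathrm h(\alpha)+\mathrm h(\alpha\mu^s)=O(n).$$
By Kronecker's theorem [18], a nonzero algebraic number has height zero only if it is a root of unity. Thus $\mathrm h(\mu)>0$, and a large $C_1$ gives a contradiction.

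*Step 2: Fourier inversion.* Let $L=Cn^2$ and $Y=\sum_{s<L}v_s\mu^{-s}$, with independent fair bits $v_s$. Its mean satisfies $|\mathbb EY|\le1/|1-\mu|$. Add an independent centered Gaussian with covariance $\sigma^2I$, where $\sigma=4^{-n}$. The density of the sum at $c$ is
$$\rho=\int_{\mathbb R^2}e^{-2\pi^2\sigma^2|\xi|^2}\cos\big(2\pi\langle\xi,c-\mathbb EY\rangle\big)\prod_{s<L}\cos\big(\pi\,\mathrm{Re}(\xi\mu^s)\big)\,d\xi.$$
We divide the integral into three regions.

- For $|\xi|\le c_0$, the integrand is positive. It is at least a positive constant when $|\xi|\le c_0/\sqrt L$, so this region contributes $\Omega(1/L)$.
- For $c_0\le|\xi|\le16^n$, Step 1 bounds the modulus of the product by $(\cos\pi c_1)^{\lfloor Cn/C_1\rfloor}$. For large $C$, this region contributes at most $2^{-n}$ in modulus.
- For $|\xi|>16^n$, the Gaussian factor bounds the contribution by $16^ne^{-16^n}$.

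Therefore $\rho=\Omega(1/n^2)$, uniformly in $c$. If every value of $Y$ were farther than $2^{-n}$ from $c$, we would instead have $\rho\le16^ne^{-4^n/2}$. For large $n$ this is impossible. ∎
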